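# On the Number of Swings of Temporal-Difference Learning with Linear Function Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The oscillations of TD(λ) with linear function approximation are counted. With stepsizes asymptotic to $c/n$ and square-integrable features and costs, the algorithm converges on every positive Harris chain, but no rate of convergence holds in this generality. It is shown that an exact quantitative law holds nevertheless. If the stepsizes are nonincreasing, the number of alternating rises and falls larger than $\varepsilon$ that a linear prediction makes during the entire run is almost surely $(cE|\xi|+o(1))/\varepsilon$, where $\xi$ is the stationary update of that prediction at the limit parameter. No mixing rate and no additional moment is required. For stationary ergodic chains that are not Harris the law can fail, and the worst-case exponent is exactly 2.

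**Keywords:** temporal-difference learning, positive Harris recurrence, fluctuations of ergodic averages, truncated variation, regeneration

## 1. Introduction

This paper concerns the sample paths of temporal-difference learning, the recursive method of Sutton (1988) for estimating the cost-to-go function of a Markov chain. Its convergence with linear function approximation was proved by Tsitsiklis and Van Roy (1997). Tadić (2001) removed their mixing conditions for stepsizes of order $1/n$, and so covered all positive Harris chains, including queues with heavy-tailed service times.

The law of large numbers for a positive Harris chain can be arbitrarily slow. One therefore cannot say, in Tadić's setting, when a prediction will settle to within $\varepsilon$. One can still ask *how many times it will change direction by more than $\varepsilon$*. Call this number $R_\varepsilon$. The main result is that, for nonincreasing stepsizes $\gamma_n\sim c/n$,

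$$\lim_{\varepsilon\to0}\varepsilon R_\varepsilon=c\,E|\xi|\quad\text{w.p.1}.\tag{1}$$

Here $\xi$ is the temporal difference at the limit parameter multiplied by the relevant component of the eligibility trace, in steady state. No mixing time, asymptotic variance or eigenvalue of the mean dynamics enters the constant. The asymptotic distribution of the times of the swings is also found, and it does depend on the temporal structure of the updates. Thus, to first order, dependence among the updates changes when the swings occur but not how many there are.

Section 2 gives the definitions and assumptions and compares (1) with earlier work. Section 3 proves (1) and determines what remains of it without Harris recurrence. Section 4 treats the GI/G/1 queue. Two deterministic lemmas are in the Appendix.

## 2. Algorithm and assumptions

Let $\{X_n\}_{n\ge0}$ be a Markov chain in $R^{d'}$ with transition probability $P$. Let $\phi:R^{d'}\to R^d$ and $g:R^{d'}\times R^{d'}\to R$ be Borel, $\alpha\in(0,1)$ and $\lambda\in[0,1]$. Starting from a deterministic $\theta_0$, the algorithm is

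$$\theta_{n+1}=\theta_n+\gamma_{n+1}\big(g(X_n,X_{n+1})+\alpha\theta_n^T\phi(X_{n+1})-\theta_n^T\phi(X_n)\big)e_{n+1},\qquad e_{n+1}=\sum_{i=0}^n(\alpha\lambda)^i\phi(X_{n-i}).$$

For a matrix–vector pair $D'=(A',b')$ write $D'[\theta]=A'\theta+b'$. Then

$$\theta_n=\theta_{n-1}+\gamma_nD_n[\theta_{n-1}],\tag{2}$$

where $D_n=(A_n,b_n)$, $A_n=e_n(\alpha\phi(X_n)-\phi(X_{n-1}))^T$ and $b_n=e_ng(X_{n-1},X_n)$. The norm $\|\cdot\|$ is always Euclidean.

Let $y$ be a real sequence and $I$ an interval of integers. A *system* in $I$ is a choice of indices $m_1<n_1\le m_2<n_2\le\dots\le m_N<n_N$ in $I$, with $N\ge0$. The *number of $\varepsilon$-swings* $R_\varepsilon(y;I)$ is the largest $N$ for which the increments $y_{n_i}-y_{m_i}$ of some system alternate in sign and exceed $\varepsilon$ in modulus. The *truncated variation* (Łochowski, 2008) is

$$W_u(y;I)=\sup\sum_i\big(|y_{n_i}-y_{m_i}|-u\big),\qquad u\ge0,$$

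where the supremum is over all systems. In particular, $W_0$ is the total variation.

A unit vector $v$ is fixed throughout, and the sequence studied is $x_n=v^T\theta_n$. Up to scaling, this includes the estimated cost-to-go at any given state.

The assumptions are the following.

**B1.** $\{\gamma_n\}$ is positive and nonincreasing, and $n\gamma_n\to c\in(0,\infty)$.

**B2.** $\{X_n\}$ is positive Harris, with invariant probability $\mu$ and arbitrary initial law.

**B3.** $\int\|\phi\|^2d\mu<\infty$ and $\iint g^2(y,y')P(y,dy')\mu(dy)<\infty$.

**B4.** $\int\phi\phi^Td\mu$ is positive definite.

Let $\tilde D_n$ be formed like $D_n$ from the two-sided stationary chain, with the trace summed over the infinite past. It is integrable by B3. Put $D=(A,b)=E\tilde D_n$. The computation in Tadić (2001, Lemma 1), which needs only the invariance of $\mu$ and B3, gives

$$\theta^TA\theta\le-(1-\alpha)(1-\alpha\lambda)^{-1}\int(\theta^T\phi)^2d\mu .$$

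So $A$ is negative definite. Let $\theta_*=-A^{-1}b$, $\xi_n=v^T\tilde D_n[\theta_*]$ and $S_n=\xi_1+\dots+\xi_n$. Then $E\xi_1=0$. Define

$$\Phi(u)=\lim_{n\to\infty}n^{-1}EW_u(S;[0,n]),\qquad u\ge0.$$

The limit exists by superadditivity, and $\Phi(0)=E|\xi_1|$.

Assumptions B2–B4 hold whenever the conditions A1–A5 of Tadić (2001) hold for a positive Harris chain. Periodic chains are allowed. Assumption B1 adds monotonicity to A1, and some such regularity is needed. For example, take $\phi=1$, $\lambda=0$, costs $(-1)^n$ and $(1-\alpha)\gamma_n=(1+(-1)^ns_n)/n$. While $s_n$ is held constant, $(1-\alpha)\theta_n$ approaches it. A sequence $s_n\to0$ with long constant stretches can therefore produce any number of swings of each small amplitude.

Convergence theorems for temporal-difference learning that rest on laws of large numbers alone (Tadić, 2001; Liu, Chen, & Zhang, 2025) are qualitative. Error bounds and almost sure rates, such as those of Bhandari, Russo and Singal (2018) and Qian et al. (2024), assume fast mixing.

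Counting oscillations when no rate is available is an established idea in ergodic theory (Kachurovskii, 1996). Jones, Kaufman, Rosenblatt and Wierdl (1998) bound the number of $\varepsilon$-jumps of ergodic averages by a quantity of order $\varepsilon^{-2}$. Further jump and variation estimates for averages are in Jones, Rosenblatt and Wierdl (1999), Catuogno and Ferrando (2001) and the preprint *Oscillations in the strong law* (2026). Neri and Powell (2024) develop related bounds for martingales and almost-supermartingales. These results are inequalities, whereas (1) is an exact asymptotic for a recursion with random matrix coefficients. It appears to be new even for the sample mean of a Harris chain.

The closest result in form is the counting theorem of Assani (1997): for a stationary ergodic sequence in $L\log L$, $\varepsilon\,\#\{n:|\xi_n|/n>\varepsilon\}\to E|\xi_1|$. That theorem counts single terms, while a swing may extend over arbitrarily many steps. It also fails for general sequences in $L^1$ (Assani, Buczolich, & Mauldin, 2005), and B3 gives the updates only a first moment.

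## 3. Analysis of the swings

Lemma 1 compares (2) with a differential equation. Lemma 2 counts the swings up to time $t/\varepsilon$ and produces the constant in (1). Lemmas 3–5 serve to show that later swings are negligible. The conclusions are Theorems 1 and 2.

The letter $C$ denotes constants that may change from line to line. They may depend on the sample path in pathwise estimates, and are deterministic in estimates of probabilities and expectations.

Under B2 and B3,

$$n^{-1}\sum_{i\le n}D_i\to D,\qquad \sup_n n^{-1}\sum_{i\le n}\|D_i\|<\infty\qquad\text{w.p.1}.\tag{3}$$

For the stationary chain this is the ergodic theorem, since changing the starting time of the trace changes $\{D_n\}$ by a summable sequence. It extends to all initial laws because a shift-invariant event of a Harris chain has the same probability under each of them (Meyn & Tweedie, 1993, Section 17.1).

Let $n_k$ be increasing integers such that $2^{-k}n_k$ has a finite positive limit, and let $I_k=[n_k,n_{k+1}]$. For $I=[m,m']\subset I_k$ put

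$$\Delta(I,D')=2^{-k}\Big(1+\max_{n\in I}\Big\|\sum_{m<i\le n}(D_i-D')\Big\|\Big).$$

The first lemma is a quantitative form of Tadić's pathwise argument.

**Lemma 1.** *Let B1 and (3) hold, with $A$ negative definite. Then $\theta_n\to\theta_*$, and the following hold for large $k$.*

*(a) There is $C_1$ such that $R_\varepsilon(x;I)\le C_1$ whenever $I\subset I_k$, $\|D'-D\|\le1$ and $\varepsilon\ge C_1\Delta(I,D')$.*

*(b) Let $D^k\to D$ and $\Delta_k=\Delta(I_k,D^k)\to0$. Let $a_k$ solve $D^k[a_k]=0$, and put $\kappa_k=\max_{n\in I_{k-1}\cup I_k}\|\theta_n-a_k\|$. Then, for some $k_0$ and some $r<1$ depending only on $c$ and $A$,*

$$\kappa_k\le C\sum_{i=k_0}^kr^{k-i}\big(\Delta_i+\|a_{i+1}-a_i\|\big).\tag{4}$$

**Proof:** Let $I=[m,m']$, let $y$ solve $\dot y=D'[y]$ with $y(0)=\theta_m$, and put $y_n=y(\sum_{m<i\le n}\gamma_i)$. On $I_k$ the sums of $\gamma_i$ and of $\gamma_i\|A_i\|$ are bounded, and

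$$\theta_n-y_n=\sum_{m<i\le n}\gamma_iA_i(\theta_{i-1}-y_{i-1})+\sum_{m<i\le n}\gamma_i(D_i-D')[y_{i-1}]+O\big(2^{-k}(1+\|\theta_m\|)\big).$$

By B1, the sequence $\gamma_i(y_{i-1},1)$ has supremum and total variation at most $C2^{-k}(1+\|\theta_m\|)$. Summation by parts in the second sum and Gronwall's inequality give

$$\max_{n\in I}\|\theta_n-y_n\|\le C(1+\|\theta_m\|)\Delta(I,D').\tag{5}$$

For large $k$ the flow of $D^k$ contracts towards $a_k$ at a fixed exponential rate, and the sum of the stepsizes on $I_k$ tends to $c\log2$. Since $\Delta_k\to0$, (5) yields

$$\|\theta_{n_{k+1}}-a_{k+1}\|\le r\|\theta_{n_k}-a_k\|+C\Delta_k+\|a_{k+1}-a_k\|.$$

Iterating and using (5) again proves (b). The choice $D^k=D$ gives $\theta_n\to\theta_*$.

For (a), take $C_1$ so large that the right side of (5) is below $\varepsilon/2$. Then $N$ swings of $x$ force $N-1$ sign changes of $h=v^T\dot y$ in a time interval of bounded length. By the Cayley–Hamilton theorem, $h^{(d)}$ is a linear combination of $h,\dots,h^{(d-1)}$ with bounded coefficients. If $h$ has $d$ zeros in an interval of length $\ell\le1$, Rolle's theorem gives $\sup|h^{(i)}|\le\ell\sup|h^{(d)}|$ there for all $i<d$. For $\ell$ below a fixed constant this forces $h\equiv0$. The number of sign changes is therefore bounded. □

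The early swings are counted by finding the limit of the truncated variation and differentiating it.

**Lemma 2.** *Let B1–B4 hold. Then $\Phi$ is continuous and nonincreasing, and $\Phi(\infty)=0$. Moreover, w.p.1, for all $t>0$,*

$$\lim_{\varepsilon\to0}\varepsilon R_\varepsilon(x;[0,t/\varepsilon])=c\big(\Phi(0)-\Phi(t/c)\big).\tag{6}$$

**Proof:** The function $\Phi$ is convex and nonincreasing, and $\Phi(u)\ge\Phi(0)-u$. Hence it is continuous.

Divide time into segments of length $m$, and call a segment heavy if the total variation of $S$ on it exceeds $u/2$. An increment of $S$ consists of whole segments and at most two partial ones. The partial segments that are not heavy contribute at most $u$. Therefore

$$m\Phi(u)\le E|S_m|+E\big[W_0(S;[0,m]);\,W_0(S;[0,m])>u/2\big].$$

Letting $u\to\infty$ and then $m\to\infty$ gives $\Phi(\infty)=0$.

By Kingman's (1968) ergodic theorem, $n^{-1}W_u(S;[0,n])\to\Phi(u)$ w.p.1, and by monotonicity this holds for all $u$ at once. As with (3), it remains true under every initial law when $S$ is formed from $v^TD_n[\theta_*]$. Use this version of $S$. Lemma 6(a) gives

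$$\varepsilon W_u(S;[t'/\varepsilon,t''/\varepsilon])\to(t''-t')\Phi(u).$$

Fix $0<t_0<t$ and put $G_\varepsilon(s)=W_{s\varepsilon}(x;[t_0/\varepsilon,t/\varepsilon])$. Take a partition $t_0<t_1<\dots<t_N=t$. By B1, (3) and $\theta_n\to\theta_*$, the total variation of $x-(c\varepsilon/t_i)S$ on $[t_i/\varepsilon,t_{i+1}/\varepsilon]$ is at most $Ct_0^{-2}(t_{i+1}-t_i)^2+o(1)$. Apply Lemma 6(a), let $\varepsilon\to0$, and refine the partition. For each $s>0$ this gives

$$G_\varepsilon(s)\to G(s)=\int_{t_0}^t\frac c{t'}\Phi(st'/c)\,dt'=c\int_{st_0/c}^{st/c}\Phi(u)\frac{du}u .$$

By Lemma 6(d), $G_\varepsilon$ is convex with right derivative $-\varepsilon R_{s\varepsilon}(x;[t_0/\varepsilon,t/\varepsilon])$. Since $G$ is differentiable, these derivatives converge to $G'$. At $s=1$,

$$\varepsilon R_\varepsilon(x;[t_0/\varepsilon,t/\varepsilon])\to c\big(\Phi(t_0/c)-\Phi(t/c)\big).$$

The times before $t_0/\varepsilon$ add at most $t_0/\varepsilon+2$ swings. Let $t_0\to0$. □

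The late swings are controlled through regeneration, in the following standard form (Asmussen, 2003, Section VII.3; Sigman, 1990). On an enlarged probability space, a positive Harris chain has times $0\le\tau_0<\tau_1<\cdots$ such that:

- the cycles $\Gamma_j=(X_n)_{\tau_j\le n<\tau_{j+1}}$ form a stationary one-dependent sequence;
- their lengths $T_j$ have finite mean;
- $\mathcal G_i=\sigma(\tau_0,\dots,\tau_{i+1},X_n:n<\tau_{i+1})$ is independent of $(\Gamma_j)_{j\ge i+2}$.

Extend $\{\Gamma_j\}$ to a stationary sequence indexed by all integers. This supplies a fictitious past before $\tau_0$. Let $Z_j$ be the list of the pairs $D_n$, $\tau_j<n\le\tau_{j+1}$, recomputed with the trace summed over this extended past. Let $Z_j^m$ be the same list with only the last $m+1$ terms of the trace. Then $\{Z_j\}$ is stationary, and $Z_j^m$ is a function of $\Gamma_{j-m},\dots,\Gamma_{j+1}$.

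For a list $z$, let $|z|$ be the sum of the norms of its entries. Put

$$V_j=(\text{sum of the entries of }Z_j,\ T_j,\ |Z_j|),$$

and define $V_j^m$ from $Z_j^m$ in the same way.

Let $H_j$ be the sum over $\tau_j\le n<\tau_{j+1}$ of $h_n=1+\|\phi(X_n)\|^2+\|\phi(X_{n+1})\|^2+g^2(X_n,X_{n+1})$. It is integrable by B3. Choose $\rho\in(0,1)$ with $\alpha\lambda\le\rho^2$. The trace term of lag $i$ contributes at most $C\rho^{2i}(h_{n-i}+h_n)$ to $\|D_{n+1}\|$, and going back $p$ cycles requires a lag of at least $p$. Hence, if $Y_j$ is a large enough constant multiple of $\sum_{p\ge0}\rho^pH_{j-p}$,

$$\|V_j\|,\ \|V_j^m\|\le Y_j,\qquad \|V_j-V_j^m\|,\ |Z_j-Z_j^m|\le\rho^mY_j.\tag{7}$$

Write $Y=Y_0$. Then $Y\ge1$, $EY<\infty$ and $Y_j=o(j)$ w.p.1. The list actually used by the algorithm in cycle $j$ differs from $Z_j$ by at most $C\rho^jY_j$, which is summable.

The tail of $Y$ enters only through

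$$\nu(u)=E\min\{(Y/u)^2,(Y/u)^{1/2}\},\qquad\pi_l=2^l\nu(2^l).$$

The function $\nu$ is continuous and decreasing, and $\int_0^\infty\nu=3EY$. Also

$$\mathcal P(Y>u)\le\nu(u),\qquad \tfrac14\nu(u)\le\nu(2u)\le2^{-1/2}\nu(u),\qquad\sum_{l=-\infty}^\infty\pi_l<\infty.\tag{8}$$

Let $[V]_u$ be the projection of $V$ onto the ball of radius $u$ about the origin, and let $M(u)=E[V_0]_u$. Then

$$\|M(u)-M(u')\|\le\int_{u'}^u\nu,\qquad u'\le u.\tag{9}$$

Let $D(u)$ be the first component of $M(u)$ divided by the second. It has bounded variation on $[1,\infty)$ by (9), and it tends to $D$ by (3). Fix $u_*\ge4EY$ such that $\|D(u)-D\|\le1$ for $u\ge u_*$.

A *run* is an interval $J$ of cycle indices, and $I(J)=[\tau_{\min J},\tau_{\max J+1}]$ is its time interval. The $k$-th *block* is $J_k=\{j:2^k\le j<2^{k+1}\}$. Until Theorem 2, take $n_k=\tau_{2^k}$, so that $I_k=I(J_k)$. Put

$$\operatorname{osc}(J,u)=\max_{\text{runs }J'\subset J}\Big\|\sum_{j\in J'}(V_j-M(u))\Big\|.$$

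Up to a bounded error, the sum of $D_n-D(u)$ over complete cycles is a linear function of $\sum V_j$, of bounded norm, which vanishes at $M(u)$. An incomplete cycle contributes at most $C\|V_j\|$. Therefore

$$\Delta(I(J),D(u))\le C2^{-k}\big(1+\operatorname{osc}(J,u)\big),\qquad J\subset J_k,\ u\ge u_*.\tag{10}$$

The next lemma shows that the oscillation is small once a few cycles are removed.

**Lemma 3.** *Let B2 and B3 hold. Assign deterministic thresholds $u(k)\ge u_*$ to some of the blocks, with $\Lambda=\sum_k2^k\nu(u(k))<\infty$. Cycles in these blocks can be marked so that $\operatorname{osc}(J,u(k))\le u(k)$ for every unmarked run $J\subset J_k$, and so that the number $Q$ of marked cycles satisfies*

$$Q\le C\Lambda+Q',\qquad EQ'=0,\qquad EQ'^2\le C\Lambda .$$

**Proof:** For $j\in J_k$ write $u=u(k)$. Let $f_j^m$ be $u^{-1}([V_j^m]_u-[V_j^{m-1}]_u)$ minus its mean, where $V_j^{-1}=0$. By (7),

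$$[V_j]_u-M(u)=u\sum_{m\ge0}f_j^m,\qquad\|f_j^m\|\le4,\qquad E\|f_j^m\|^2\le CE\min(\rho^mY/u,1)^2\le C\rho^{m/2}\nu(u).$$

Fix $m$ and a residue class of $j$ modulo $m+3$. The $f_j^m$ in this class are independent. Add them up in order. Whenever the accumulated sum exceeds $s_m=\frac12(m+3)^{-3}$ in norm, mark the current cycle and reset the sum to zero.

Let $\Sigma_j$ be the accumulated sum just before $j$, so that $\|\Sigma_j\|\le s_m$. Expanding squares shows that the number of marks made up to any point is at most the corresponding partial sum of

$$s_m^{-2}\sum_j\big(\|f_j^m\|^2+2\Sigma_j^Tf_j^m\big).$$

The series $\sum_j$ has mean at most $C\rho^{m/2}\Lambda$. After centering, it is a martingale with variance at most $C\rho^{m/2}\Lambda$. Summing over the classes and over $m$, with Minkowski's inequality, proves the bound on $Q$.

On an unmarked run within one block, the sum of $[V_j]_u-M(u)$ has norm at most $2u\sum_m(m+3)s_m\le u/2$. In particular, an unmarked cycle has $\|[V_j]_u\|\le u/2+EY<u$, so that $[V_j]_u=V_j$. This proves the bound on the oscillation. □

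Next, the iterates are compared with a deterministic curve of finite length. Summability of the distances is not available under a first moment, and two weaker properties take its place. Let $\beta=1/(2d+2)$.

**Lemma 4.** *Let B1–B4 hold. There is a deterministic sequence $a_k\to\theta_*$ with $\sum\|a_{k+1}-a_k\|<\infty$ such that $\kappa_k=\max_{n\in I_{k-1}\cup I_k}\|\theta_n-a_k\|$ satisfies*

$$\#\{k:\kappa_k>\varepsilon\}=o(1/\varepsilon)\quad\text{w.p.1}.\tag{11}$$

*Moreover, for every deterministic array $\sigma_{kL}\ge0$ with bounded row and column sums,*

$$\lim_{L\to\infty}\sum_{k\ge L}\sigma_{kL}^\beta\kappa_k^{1-\beta}=0\quad\text{w.p.1}.\tag{12}$$

**Proof:** Only large $k$ matter. Define $u_k$ by $\nu(u_k)=2^{-k}$, and let $a_k$ solve $D(u_k)[a_k]=0$. This sequence has bounded variation because $D(u)$ does.

Put $\omega_k=2^{-k}\operatorname{osc}(J_k,u_k)$. For $u\ge u_k$, (9) gives $2^k\omega_k\le\operatorname{osc}(J_k,u)+u$. Lemma 3 for the single block $J_k$ then gives $\mathcal P(2^k\omega_k>2u)\le EQ\le C2^k\nu(u)$. For $u<u_k$ the resulting bound is trivial. By (8),

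$$\mathcal P(\omega_k>\delta)\le C\min\{1,2^k\nu(2^k\delta)\},\qquad\delta>0.\tag{13}$$

In particular, $\omega_k\to0$ w.p.1.

Define $\omega_k'$ like $\omega_k$, with $V_j$ replaced by $V_j^m$ for $m=2^{k-1}$, and let $\eta_k=\min(\omega'_k,1)$. The $\eta_k$ are independent within each residue class modulo 3. By (7), $E|\omega_k-\omega_k'|\le C2^{-k}$. Since $Y\ge1$, also $2^k\nu(2^k\delta)\ge\min(1,2^{-k}/\delta)$ for $\delta\le1$. Markov's inequality now shows that $\eta_k$ satisfies (13) too. By (4) and (10),

$$\kappa_k\le C\sum_{i\ge0}r^i\eta_{k-i}+s_k,\qquad\sum_ks_k<\infty\quad\text{w.p.1},\tag{14}$$

where $s_k\ge0$ and $\eta_k$ is set to zero for small or negative $k$.

By (13), (8) and dominated convergence,

$$\sum_k\mathcal P(\eta_k>2^{-L})\le C\sum_l\min(1,2^L\pi_l)=o(2^L).\tag{15}$$

The variance of $\#\{k:\eta_k>2^{-L}\}$ is at most three times its mean. Chebyshev's inequality and the Borel–Cantelli lemma give $\#\{k:\eta_k>\varepsilon\}=o(1/\varepsilon)$. The summable sequence $s_k$ has the same property. If $\kappa_k>\varepsilon$, then either $s_k>\varepsilon/2$ or $\eta_{k-i}>\varepsilon r^{-i/2}/C$ for some $i$. Summing the counts over $i$, with dominated convergence, proves (11).

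Let $q=1-\beta$. Since $2q>1$, (15) gives $\sum_kE\eta_k^{2q}<\infty$. By (13),

$$E\eta_k^q\le C\sum_l2^{(l-k)q}\min\{1,2^k\nu(2^l)\}=C\sum_l\pi_l^qh_{kl},$$

where $h_{kl}=\min(y^{-q},y^{1-q})$ at $y=2^k\nu(2^l)$. By (8), $y$ varies at least geometrically in each index, so $h_{kl}$ has bounded row and column sums. Jensen's inequality gives

$$\sum_k(E\eta_k^q)^{1/q}\le C\sum_{k,l}\pi_lh_{kl}<\infty.\tag{16}$$

Put $F_{iL}=\sum_{k\ge L}\sigma_{kL}^\beta\eta_{k-i}^q$. By (14) and Hölder's inequality, (12) follows once $\sum_ir^{iq}F_{iL}\to0$. By Hölder's inequality and (16), the means $EF_{iL}$ are uniformly bounded and tend to zero as $L\to\infty$.

For the centered sums use Rosenthal's (1970) inequality: for independent centered $\zeta_k$ and $p\ge2$, $E|\sum\zeta_k|^p\le C_p\big((\sum E\zeta_k^2)^{p/2}+\sum E|\zeta_k|^p\big)$. Apply it to each residue class with $p=1/\beta$, and write $w_k=E\eta_{k-i}^{2q}$. Since $\eta_k\le1$ and $\sum w_k\le C$,

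$$E|F_{iL}-EF_{iL}|^p\le C\Big(\sum_k\sigma_{kL}^{2/p}w_k\Big)^{p/2}+C\sum_k\sigma_{kL}w_k\le C\sum_k\sigma_{kL}w_k .$$

The sum of the right side over $L$ is bounded uniformly in $i$. By Minkowski's inequality, $\sum_L|\sum_ir^{iq}(F_{iL}-EF_{iL})|^p$ has finite mean. This proves (12). □

The next lemma treats swings inside single cycles. A cycle of size $Y$ may contain $Y/u$ swings of amplitude $u$, and summing this bound over scales would require $EY\log Y<\infty$. For a fixed parameter, Lemma 6(d) makes the sum over scales telescope instead. Lemmas 4 and 7 preserve this when the parameter moves.

**Lemma 5.** *Let B1–B4 hold. Then, w.p.1,*

$$\lim_{K\to\infty}\limsup_{L\to\infty}\ 2^{-L}\sum_{j\ge2^{L+K}}R_{2^{-L}}(x;[\tau_j,\tau_{j+1}])=0 .$$

**Proof:** Let $y$ have increments $v^TD_n[\theta_{n-1}]$. Choose an integer $K_1$ such that $\gamma_n\le2^{K_1-k-1}$ whenever $n\ge2^k$. For $j\in J_k$ and $l=k-L-K_1$, Lemma 6(c),(d) give, on $[\tau_j,\tau_{j+1}]$,

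$$2^{-L}R_{2^{-L}}(x)\le2^{-L}R_{2^{l+1}}(y)\le2^{K_1-k}\big(W_{2^l}(y)-W_{2^{l+1}}(y)\big).$$

After shifting $L$ and $K$ by $K_1$, it suffices to prove that the same iterated limit vanishes for

$$\sum_{k\ge L+K}2^{-k}\sum_{j\in J_k}\big(W_{2^{k-L}}-W_{2^{k-L+1}}\big)(y;[\tau_j,\tau_{j+1}]).\tag{17}$$

For a list $z$, let $W_u(z,\theta)$ be the truncated variation of the partial sums of $v^TD'[\theta]$, as $D'$ runs through $z$. Put $w_l=W_{2^l}-W_{2^{l+1}}\ge0$. For $\theta$ in the closed unit ball $B$ about $\theta_*$,

$$\sum_lw_l(z,\theta)\le C|z|,\qquad|w_l(z,\theta)-w_l(z',\theta)|\le C|z-z'|.\tag{18}$$

Let $\psi_{j,m}=j^{-1}\|\min(\rho^mY,j)\|_{L^2}$. Since $\sum_{j\ge1}j^{-2}\min(s,j)^2\le Cs$ for all $s\ge0$,

$$\sum_j\psi_{j,m}^2\le C\rho^m.\tag{19}$$

*Freezing the parameter.* Let $m_j=\lfloor\sqrt j\rfloor$ and $\hat Z_j^m=\min(1,j/|Z_j^m|)Z_j^m$. Let $\Theta_j$ be the projection onto $B$ of the iterate at time $\tau_{j-m_j-2}$. Replace the $j$-th term of (17) by $2^{-k}w_{k-L}(\hat Z_j^{m_j},\Theta_j)$. For large $j$, neither the scaling nor the projection has any effect. By Lemma 6(a), the error is then at most

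$$Cj^{-1}\rho^{m_j}Y_j+Cj^{-2}Y_j\sum_{p=0}^{m_j+2}Y_{j-p},\tag{20}$$

uniformly in $L$.

For $p\ge3$, the variable $Y_j-\rho^{p-2}Y_{j-p+2}$ lies in $[0,Y_j]$ and is independent of $Y_{j-p}$. With the Cauchy–Schwarz inequality this gives, for all $p\ge0$,

$$j^{-2}E[\min(Y_j,j)\min(Y_{j-p},j)]\le Cj^{-2}+C\psi_{j,0}\psi_{j,p}.$$

By (19), these bounds are summable over $j$ and $p\le m_j+2$. As $Y_j=o(j)$, (20) is summable w.p.1. The replacement therefore changes (17) by $o(1)$ as $L\to\infty$.

*Averaging the cycles.* For $j\in J_k$, $k\ge L+K$ and $m\le m_j$, put

$$\zeta_{jL}^m=2^{-k}\Big(w_{k-L}(\hat Z_j^m,\Theta_j)-Ew_{k-L}(\hat Z_j^m,\theta)\big|_{\theta=\Theta_j}\Big).$$

Set $\zeta_{jL}^m=0$ if $k<L+K$, and write $\zeta_{jL}=\zeta_{jL}^{m_j}$. Then $\zeta_{jL}$ is $\mathcal G_{j+1}$-measurable, and $E(\zeta_{jL}^m\mid\mathcal G_{j-m-2})=0$. By (7) and (18),

$$\Big\|\sum_L|\zeta_{jL}|\Big\|_{L^2}\le C\psi_{j,0},\qquad\Big\|\sup_L|\zeta_{jL}-\zeta_{jL}^m|\Big\|_{L^2}\le C\psi_{j,m}.$$

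If $j-i\ge3$, the choice $m=\min(j-i-3,m_j)$ makes $E\zeta_{iL}\zeta_{jL}^m=0$. Using the first bound directly when $j-i<3$, one gets

$$\sum_L|E\zeta_{iL}\zeta_{jL}|\le C\psi_{i,0}\psi_{j,j-i},\qquad i\le j.$$

By (19), the right side is summable over $i\le j$. Thus $\sum_j(\zeta_{jL})_L$ converges in $L^2(\Omega;\ell^2)$, and its $L$-th coordinate tends to zero w.p.1 as $L\to\infty$.

*Telescoping the means.* Let $U_l(\theta)=EW_{2^l}(Z_0,\theta)/EY$. These functions are convex and 1-Lipschitz, and they decrease to zero locally uniformly as $l\to\infty$. For $\theta\in B$,

$$Ew_l(\hat Z_j^{m_j},\theta)\le C\big(U_l(\theta)-U_{l+1}(\theta)+\rho^{m_j}+j\mathcal P(Y>j)\big).$$

The last two terms, divided by $j$, are summable.

With $\Psi$ from Lemma 7, put $\sigma_{kL}=\Psi(U_{k-L},a_k)-\Psi(U_{k-L+1},a_k)\ge0$ for $k\ge L$, and $\sigma_{kL}=0$ otherwise. The sums over $L$ telescope and are bounded. The sums over $k$ telescope up to the movement of $a_k$:

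$$\sum_{k\ge L+K}\sigma_{kL}\le2\sup_{\|\theta-a_{L+K}\|\le1}U_K(\theta)+2\sum_{k\ge L}\|a_{k+1}-a_k\|.\tag{21}$$

Hence (12) applies. For large $k$ and $j\in J_k$ one has $\|\Theta_j-a_k\|\le\kappa_k\le1/2$. By Lemma 7, (17) is at most

$$C\sum_{k\ge L+K}\big(\sigma_{kL}+\sigma_{kL}^\beta\kappa_k^{1-\beta}\big)+o(1).$$

By (12) and (21), its upper limit as $L\to\infty$ is at most $C\sup_BU_K$. This tends to zero as $K\to\infty$. □

The main result now follows by cutting the late part of the trajectory into pieces of three kinds.

**Theorem 1.** *Let B1–B4 hold. Then, w.p.1,*

$$\lim_{\varepsilon\to0}\varepsilon R_\varepsilon(x;[0,\infty))=cE|\xi_1|,$$

*and, for all $t>0$, $\ \lim_{\varepsilon\to0}\varepsilon R_\varepsilon(x;[t/\varepsilon,\infty))=c\,\Phi(t/c)$.*

**Proof:** It will be shown that

$$\lim_{K\to\infty}\limsup_{L\to\infty}2^{-L}R_{2^{-L}}(x;[n_{L+K},\infty))=0.\tag{22}$$

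Since $R_\varepsilon$ is monotone in $\varepsilon$ and $n_k\le C2^k$, (22) implies that $\limsup_{\varepsilon\to0}\varepsilon R_\varepsilon(x;[t/\varepsilon,\infty))\to0$ as $t\to\infty$. Both assertions then follow from Lemmas 2 and 6(a).

Let $\varepsilon=2^{-L}$. For an integer $K_2$ and all large $K$, apply Lemma 3 to the blocks $k\ge L+K$ with $u(k)=2^{k-L-K_2}$. Here $\Lambda=2^{L+K_2}\sum_{l\ge K-K_2}\pi_l$. By Chebyshev's inequality and the Borel–Cantelli lemma, w.p.1 and for all such pairs $(K,K_2)$,

$$\limsup_{L\to\infty}\varepsilon Q\le C2^{K_2}\sum_{l\ge K-K_2}\pi_l.\tag{23}$$

By (10), every unmarked run $J\subset J_k$ has $\Delta(I(J),D(u(k)))\le C2^{-K_2}\varepsilon$. Fix $K_2$, depending on the sample path, so large that Lemma 1(a) applies to all these runs.

Call block $k$ *active* if $\kappa_k>\varepsilon/4$. By (11), the number $N$ of active blocks is $o(1/\varepsilon)$. Cut $[n_{L+K},\infty)$ into the following pieces.

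1. Maximal stretches of inactive blocks. There are at most $N+1$. On them $x$ is within $\varepsilon/4$ of the step function with values $v^Ta_k$. By Lemma 6(b), together they contain at most $2\varepsilon^{-1}\sum_{k\ge L}\|a_{k+1}-a_k\|=o(1/\varepsilon)$ swings.
2. Maximal unmarked runs inside an active block. There are at most $N+Q$, and each contains at most $C_1$ swings.
3. Marked cycles inside active blocks. There are at most $Q$, and their swings are bounded by Lemma 5.

Each cut loses at most one swing. Now (22) follows from (23), (8) and Lemma 5. □

Tadić's conditions ask only for laws of large numbers, which also hold for stationary ergodic chains that are not Harris. The number of swings distinguishes the two classes.

**Theorem 2.** *(a) Let B1, B3 and B4 hold, and let $\{X_n\}$ be stationary and ergodic with marginal law $\mu$. Then, w.p.1, $R_\varepsilon(x;[0,\infty))=O(\varepsilon^{-p})$ for every $p>2$.*

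*(b) There is such an instance, satisfying A1–A5 of Tadić (2001), for which $R_\varepsilon(x;[0,\infty))=\varepsilon^{-2+o(1)}$ w.p.1.*

**Proof:** (a) For $p>2$, the ergodic averages $y_n$ of an integrable function have finite $p$-variation w.p.1 (Jones et al., 1998). This means that $\sum_i|y_{n_i}-y_{m_i}|^p$ is bounded over all systems. Since $D_n-\tilde D_n$ is summable, $\bar D_n=n^{-1}\sum_{i\le n}D_i$ has finite $p$-variation too.

Take $n_k=2^k$. For $I=[m,m']\subset I_k$, the identity $\sum_{m<i\le n}(D_i-\bar D_m)=n(\bar D_n-\bar D_m)$ gives

$$\Delta(I,\bar D_m)\le2^{-k}+2\max_{n\in I}\|\bar D_n-\bar D_m\|.$$

Apply Lemma 1(b) with $D^k=\bar D_{2^k}$. Then $a_k$ has finite $p$-variation and $\sum\kappa_k^p<\infty$. So there are $O(\varepsilon^{-p})$ active blocks, and by Lemma 6(b) the inactive stretches contain $O(\varepsilon^{-p})$ swings.

The blocks with $2^{-k}>\varepsilon/(2C_1)$ contain $O(1/\varepsilon)$ steps. In each remaining active block, start a new piece whenever $\bar D_n$ has moved by more than $\varepsilon/(4C_1)$ from its value at the start of the current piece. This produces $O(\varepsilon^{-p})$ pieces in all. Lemma 1(a) applies to each piece with its last step removed, which proves (a).

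(b) Let $\{X_n\}$ be the binary odometer, which adds one, with carry, to an infinite binary string. Embed the strings in $R$ as the Cantor set, and send all other points into that set. The unique invariant law is fair coin tossing, and $X_0$ is given this law.

Let $r_i=\pm1$ encode the digit of weight $2^{i^2}$. Put $w_i=i^{-1/2}/\log(i+1)$ and $f=\sum_{i\ge1}w_ir_i\in L^2(\mu)$. Set $f=0$ outside an invariant set of full measure on which this series and $\sum\alpha^nf^2(X_n)$ converge. Take $\phi=1$, $v=1$, $\lambda=0$, $g(y,y')=f(y)$ and $\gamma_n=1/((1-\alpha)n)$. Conditions A1–A5 hold, and $(1-\alpha)\theta_n$ is the mean of $f(X_0),\dots,f(X_{n-1})$.

Consider this mean at $n=2^{i^2-i}$. For $i'<i$, the partial sums of $r_{i'}(X_n)$ are bounded by $2^{i'^2}$, so these terms contribute $O(2^{-i})$. Except with probability at most $2^{-i}$, no carry has yet reached the digit of weight $2^{i^2}$. By the Borel–Cantelli lemma, the mean is eventually

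$$\sum_{i'\ge i}w_{i'}r_{i'}(X_0)+O(2^{-i}).$$

Its successive increments are $-w_ir_i(X_0)+O(2^{-i})$, and their signs change with limiting frequency $1/2$. They exceed $\varepsilon$ in modulus for all large $i$ up to $\varepsilon^{-2+o(1)}$. Together with (a), this proves (b). □

## 4. Example

Let $X_n$ be the waiting time of the $n$-th customer in a stable GI/G/1 queue. Suppose that $\phi$ and $g$ grow at most like polynomials of degree $p\ge1$, that the service time has a finite moment of order $2p+1$, and that B4 holds. Then B2 and B3 hold (Tadić, 2001, Section 4). Under B1, Theorem 1 thus counts the swings with exactly the moment used there to prove convergence.

For an explicit case, take $\phi=1$, $v=1$, $\lambda=0$ and $g(y,y')=y$. Then $\xi_1$ is the stationary waiting time minus its mean. In the M/M/1 queue with unit service rate and load $\varrho<1$, the stationary tail is $\mu((y,\infty))=\varrho e^{-(1-\varrho)y}$. Hence

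$$\lim_{\varepsilon\to0}\varepsilon R_\varepsilon(x;[0,\infty))=\frac{2c\varrho e^{-\varrho}}{1-\varrho}\quad\text{w.p.1}.$$

Theorem 1 gives the same limit if the waiting times are replaced by independent draws from $\mu$, however close $\varrho$ is to one.

The effect of dependence on timing is easiest to see on a periodic chain, with the same $\phi$ and $\lambda$. Let the cost be $+1$ for $h$ steps and then $-1$ for $h$ steps. Then $\Phi(u)=(1-u/h)_+$. The swings are spread uniformly over the times up to $ch/\varepsilon$, and their number is asymptotic to $c/\varepsilon$ for every $h$.

## 5. Conclusion

On a positive Harris chain with square-integrable features and costs, temporal-difference learning with nonincreasing stepsizes $\gamma_n\sim c/n$ makes $(cE|\xi_1|+o(1))/\varepsilon$ swings larger than $\varepsilon$. The function $\Phi$ describes their distribution in time. Laws of large numbers alone suffice for convergence but not for this law: over stationary ergodic chains the worst-case exponent is 2. The results are asymptotic, and how small $\varepsilon$ must be depends on the chain.

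## Appendix

Part (d) of the first lemma is a discrete version of a known identity; see Picard (2008, Eq. (3.3)).

**Lemma 6.** *Let $y,y'$ be real sequences on a finite interval.*

*(a) $W_u(y)$ is convex in $y$ and in $u$, and $|W_u(y)-W_u(y')|\le W_0(y-y')$. If the interval is cut at a point, $W_u$ exceeds the sum of its values on the two parts by an amount in $[0,u]$, and $R_u$ differs from the corresponding sum by at most one.*

*(b) If $|y-y'|\le\varepsilon/4$, then $R_\varepsilon(y)\le R_{\varepsilon/2}(y')\le2W_0(y')/\varepsilon$.*

*(c) If $y'_n-y'_{n-1}=\gamma_n(y_n-y_{n-1})$, with $\gamma_n\in(0,\gamma]$ nonincreasing, then $R_\varepsilon(y')\le R_{\varepsilon/\gamma}(y)$.*

*(d) $W_u(y)=\int_u^\infty R_s(y)\,ds$.*

**Proof:** Parts (a) and (b) follow from the definitions. At most one increment of a system straddles a cut, and two alternating systems can be joined after dropping at most one increment. For (c), summation by parts shows that a rise of $y'$ by more than $\varepsilon$ on $[m,n]$ forces a rise of $y$ by more than $\varepsilon/\gamma$ on some $[m,n']\subset[m,n]$. Falls are treated alike.

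For (d), only systems whose increments all exceed $u$ in modulus matter. Suppose four consecutive values satisfy $y_1\le y_3\le y_2\le y_4$ and $y_2-y_3\le u$. Move an endpoint located at $y_2$ or $y_3$ to $y_4$ if it is the high end of its increment, and to $y_1$ otherwise. No increment shrinks. An overlap arises only if one rise ends and another begins at the two middle points. This cannot happen in an alternating system, and in a system for $W_u$ the two rises can be merged without loss. So $y_2$ and $y_3$ can be deleted without changing $R_u$ or $W_u$.

The same argument applies to the mirror image, to repeated values, and to a value lying between its neighbours. It also applies to an end value that is within $u$ of its neighbour and lies between the next two values.

One may therefore assume that the steps of $y$ alternate in sign, with moduli $h_1,\dots,h_N$ and minimum $h>0$. For $u<h$ one has $R_u=N$ and $W_u=\sum(h_i-u)$, because an increment spanning $p$ steps has modulus at most the sum of their moduli minus $(p-1)h$. For $u\ge h$ and $N\ge2$, the smallest step can be removed by one of the deletions above. The case $N\le1$ is immediate, and induction on $N$ completes the proof. □

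The second lemma bounds the gap between two ordered convex functions by the increment of a single monotone functional. For convex 1-Lipschitz $U:R^d\to R$, let $f(\delta)$ be the average of $U$ over the ball of radius $\delta$ about $a$, with $f(0)=U(a)$. Put

$$\Psi(U,a)=\int_{-1}^1\min_{0\le\delta\le1}\big(f(\delta)-s\delta\big)\,ds .$$

Then $\Psi$ is nondecreasing in $U$ and 2-Lipschitz in $a$. The value $\Psi(0,a)$ does not depend on $a$, and $|\Psi(U,a)-\Psi(0,a)|\le2\sup_{\|\theta-a\|\le1}|U(\theta)|$.

**Lemma 7.** *Let $U\ge\tilde U$ be convex and 1-Lipschitz, and let $\sigma=\Psi(U,a)-\Psi(\tilde U,a)$. If $\|\theta-a\|\le\kappa\le1/2$, then*

$$U(\theta)-\tilde U(\theta)\le C(\sigma+\sigma^\beta\kappa^{1-\beta}),$$

*where $\beta=1/(2d+2)$ and $C$ depends only on $d$.*

**Proof:** It suffices to treat $\kappa>0$. Put $G=U(\theta)-\tilde U(\theta)$, $\delta=2\kappa$ and $z=\min(1,G/\delta)$. The difference $U-\tilde U$ is at least $G/2$ on the ball of radius $\delta z/4$ about $\theta$, which lies in the ball of radius $\delta$ about $a$. So the ball averages satisfy $f(\delta)-\tilde f(\delta)\ge G_1$, where $G_1=(G/2)(z/4)^d$.

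The function $f$ is convex and has a subgradient $s_0\in[0,1]$ at $\delta$. Let $s_0-\min(1,G_1/(2\delta))\le s\le s_0$. The minimum defining $\Psi(U,a)$ at this $s$ is at least $f(\delta)-s_0\delta$. The minimum defining $\Psi(\tilde U,a)$ is at most

$$\tilde f(\delta)-s\delta\le f(\delta)-s_0\delta-G_1/2.$$

Therefore $\sigma\ge(G_1/2)\min(1,G_1/(2\delta))\ge Gz^{2d+1}/C$. If $z=1$, this gives $G\le C\sigma$. Otherwise it gives $G^{2d+2}\le C\sigma\delta^{2d+1}$. □
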